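# Covariance Tracking with Projected Data: A Sharp Small-Step Threshold for the Freezing of Online EM

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the constant-step expectation-maximization (EM) covariance tracker of Decurninge and Guillaud keeps its ability to track as it ages. We assume fixed dimensions, a known positive noise variance, i.i.d. pilots that have finite moments and identify the covariance, and a sufficiently small step $\gamma$. We give an explicit matrix $\Theta$ such that the answer depends on the sign of the smallest eigenvalue of $R_*-\gamma\Theta$, outside a window of width $o(\gamma)$, where $R_*$ is the true covariance. If the sign is positive, the tracker has a full-rank stationary distribution. If it is negative, the tracker freezes: its smallest eigenvalue decays like $1/t$, and its recovery time after a change grows in proportion to its age. In the downlink with Gaussian pilots, every nonzero singular covariance causes freezing for small $\gamma$. The tracker then recovers the signal subspace almost surely, at nearly the parametric rate, although its step is constant.**

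## I. Introduction

Spatial channel covariances in Massive MIMO (Multiple-Input Multiple-Output) systems must often be learned from noisy projections on short pilot sequences. Decurninge and Guillaud [1] proposed an online EM algorithm for this task, run with a constant step so that it can follow a changing covariance. Such an algorithm is expected to fluctuate around the truth and to forget old data at a fixed speed.

The available theory supports this picture in the interior of the parameter space. Cappé and Moulines [2] treat online EM with decreasing steps, assuming that the iterates stay away from the boundary. Li and Song [3] give a local analysis of online latent covariance estimation around a positive definite truth. For constant steps, stationary distributions and bias expansions are known under strong convexity [4]. Massive MIMO covariances, however, are commonly modeled as rank-deficient [5], as they are in the simulations of [1].

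Near a boundary, the noise of an algorithm can change its long-run behavior. The closest earlier work is that of Pillaud-Vivien, Reygner and Flammarion [6]. They show that a diffusion model of label-noise gradient descent on nonnegative vectors selects the support of a weighted Lasso problem. Noise-induced loss of rank has also been shown in models of neural network training [7], [8]. These works concern other dynamics and give no threshold for EM.

In this article, we locate the threshold for the discrete-time tracker of [1], to first order in the step and from any positive definite initialization. As in [6], we pass to a dual variable in which noise acts as a penalty; for EM, this is the mirror-descent viewpoint of [9]. In [6] the penalty is a constant Itô correction. Here it also depends on the fluctuations of the iterates, which do not mix in the directions of interest. We control these fluctuations through a balance equation for the Kullback–Leibler divergence.

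Section II gives the model. Section III states the threshold and its effect on recovery times. Section IV treats the downlink and the uplink, and Section V evaluates the formulas. The main proofs are in the appendices.

## II. Problem Statement

We observe

$$y_t=P_t^Hh_t+n_t,\qquad h_t\sim\mathcal{CN}(0,R_*),\quad n_t\sim\mathcal{CN}(0,I_L),\tag{1}$$

where $P_t\in\mathbb C^{N\times L}$, $h_t$ and $n_t$ form three independent i.i.d. sequences. Covariances are measured in units of the noise variance. Shorter pilots can be padded with zero columns.

Let $\mathcal S$ be the space of Hermitian matrices that are block diagonal for a fixed partition into $K$ blocks, and let $\Pi$ erase the off-diagonal blocks. The downlink has $K=1$, and the uplink has one block per user. We write $\mathcal S_+$ and $\mathcal S_{++}$ for the positive semidefinite and positive definite elements, $\langle X,Y\rangle=\mathrm{Tr}(XY)$, and $\|\cdot\|$ for the Frobenius norm. We assume that $R_*\in\mathcal S_+$ and that

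- **(A1)** all moments of $\|P\|$ are finite;
- **(A2)** $\mathbb E\|P^HDP\|^2>0$ for every nonzero $D\in\mathcal S$.

Condition (A2) is identifiability. It differs from the excitation condition of [1, Thm. 1], which tests only rank-one $D$.

For $R\in\mathcal S_+$ and an observation $(P,y)$, put

$$\Sigma=I+P^HRP,\quad A=P\Sigma^{-1}P^H,\quad z=P\Sigma^{-1}y,\quad G=\Pi(zz^H-A).\tag{2}$$

The tracker of [1, Sec. III-C], started at $R_0\in\mathcal S_{++}$ with step $\gamma\in(0,1)$, is

$$R_{t+1}=(1-\gamma)R_t+\gamma\,\Pi\,\mathbb E_{R_t}[hh^H\mid P_{t+1},y_{t+1}]=R_t+\gamma R_tG_{t+1}R_t,\tag{3}$$

where $G_{t+1}$ is computed from $(R_t,P_{t+1},y_{t+1})$. Since $R_{t+1}\succeq(1-\gamma)R_t$, this is a Markov chain on $\mathcal S_{++}$, and the projection on positive matrices in [1] is never active. We ask when this chain is stable, and what it does otherwise.

## III. Long-Run Behavior of the Tracking EM

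### A. The water level

Let $\Sigma_*,A_*$ be the values of $\Sigma,A$ at $R_*$. Let $\tau_k$ be the trace of the $k$-th diagonal block of $R_*A_*$. It is the effective number of dimensions of block $k$ seen through $P$. Let $\tau$ be the block-diagonal matrix with blocks $\tau_kI$, identified with a scalar when $K=1$. Define

$$\mathcal ID=\Pi\,\mathbb E[A_*DA_*],\qquad J=\Pi\,\mathbb E[\tau A_*-A_*\tau R_*A_*],\qquad\Theta=\mathcal I^{-1}J.\tag{4}$$

The operator $\mathcal I$ is the Fisher information, which is positive definite on $\mathcal S$ by (A2). For $K=1$ we have $J=\mathbb E[\tau P\Sigma_*^{-2}P^H]$, so $\Theta$ minimizes

$$\mathbb E\big\|\Sigma_*^{-1/2}(\tau I_L-P^H\Theta P)\Sigma_*^{-1/2}\big\|^2.\tag{5}$$

Thus $\gamma\Theta$ is the perturbation of the covariance that best imitates an extra noise of variance $\gamma\tau$.

We subtract this level and project on the cone in the Fisher metric:

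$$R^\circ=\arg\min_{R\in\mathcal S_+}\big\|\mathcal I^{1/2}(R-R_*+\gamma\Theta)\big\|,\qquad\Lambda=\gamma^{-1}\mathcal I(R^\circ-R_*+\gamma\Theta).\tag{6}$$

The necessary and sufficient optimality conditions are

$$R^\circ\succeq0,\qquad\Lambda\succeq0,\qquad\langle\Lambda,R^\circ\rangle=0.\tag{7}$$

### B. Asymptotic properties of the tracker

The following theorem is proved in Appendix A. Given a bound $M$ on $\|R_*\|$, write $\tilde R=R\,\mathbf 1\{\|R\|\le M+1\}$. Positive constants $c,C$ depend only on $M$, $\mathcal S$ and the pilot law. Constants $c_\gamma,C_\gamma$ may also depend on $\gamma$ and $\varepsilon$.

**Theorem 1.** *Assume (A1) and (A2), and let $M,\varepsilon>0$. There is $\gamma_0>0$ such that the following holds for all $0<\gamma\le\gamma_0$, all $R_*\in\mathcal S_+$ with $\|R_*\|\le M$, and all $R_0\in\mathcal S_{++}$.*

*(a) Almost surely (a.s.),*

$$\limsup_{t\to\infty}\Big\|\frac{R_t^{-1}}{\gamma^2t}-\Lambda\Big\|\le\varepsilon,\qquad\limsup_{T\to\infty}\Big\|\frac1T\sum_{t<T}\tilde R_t-R^\circ\Big\|\le\varepsilon\gamma.$$

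*(b) If $\lambda_{\min}(R_*-\gamma\Theta)\le-\varepsilon\gamma$, then a.s., for all large $t$,*

$$\frac c{\gamma^2t}\le\lambda_{\min}(R_t)\le\frac C{\varepsilon\gamma^2t}.$$

*In particular, the chain has no stationary distribution on $\mathcal S_{++}$.*

*(c) If $\lambda_{\min}(R_*-\gamma\Theta)\ge\varepsilon\gamma$, the chain has a stationary distribution on $\mathcal S_{++}$. There is also a compact set $\mathcal K\subset\mathcal S_{++}$, independent of $R_0$, whose expected return time is at most $C_\gamma(1+\|R_0^{-1}\|+\log(1+\|R_0\|))$.*

We say that the tracker *freezes* in case (b). Since $\gamma_0$ is uniform in $R_*$, the theorem covers eigenvalues of order $\gamma$, and so locates the transition up to $o(\gamma)$.

### C. Recovery after a change

The precision matrix $R_t^{-1}$ moves at a bounded mean speed. A frozen tracker therefore needs a long time to undo its growth.

**Corollary 1.** *In the setting of Theorem 1(b), let the true covariance change at time $T$ to $R_{**}\in\mathcal S_+$, with $\|R_{**}\|\le M$. With probability tending to one as $T\to\infty$,*

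$$\lambda_{\min}(R_t)\le C_\gamma/T\quad\text{for all }T\le t\le(1+c_\gamma)T.$$

*If $R_{**}$ satisfies the condition of Theorem 1(c), the expected time from the change until the tracker reaches the corresponding set $\mathcal K$ is of exact order $T$.*

*Proof:* By (b), there is $a>0$ such that $\|R_T^{-1}\|\ge2aT$ with probability tending to one. By (11) below, the norms of the later increments of $R_t^{-1}$ are dominated by i.i.d. integrable variables. For small $c_\gamma$, their sum over $c_\gamma T$ steps is at most $aT$ with probability tending to one. This proves the first claim and the lower bound on the time.

The one-step bounds of Appendix A also give $\mathbb E\|R_T^{-1}\|+\mathbb E\log(1+\|R_T\|)=O(T)$. The upper bound follows from (c). ■

In particular, the estimation error stays above $\lambda_{\min}(R_{**})-o(1)$ for a time proportional to $T$.

### D. Special case of a fixed basis

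Let $K=1$, and let $P$ consist of $L\ge2$ distinct vectors drawn uniformly from an orthonormal basis in which $R_*=\mathrm{diag}(\lambda_i)$. Then $\mathcal I$ acts entrywise, and (5) gives $\Theta=\mathrm{diag}(\theta_i)$ with

$$\theta_i=\mathbb E[\tau\mid i\text{ is drawn}]=\frac{\lambda_i}{1+\lambda_i}+\frac{L-1}{N-1}\sum_{j\ne i}\frac{\lambda_j}{1+\lambda_j}.\tag{8}$$

By (7), $R^\circ$ and $\Lambda$ are diagonal, with

$$R^\circ_{ii}=(\lambda_i-\gamma\theta_i)_+,\qquad\Lambda_{ii}=\frac LN\,\frac{(\theta_i-\lambda_i/\gamma)_+}{(1+\lambda_i)^2}.$$

To first order, the averaged tracker performs reverse water-filling on the spectrum.

This suggests a remedy, valid for any pilot law satisfying (A2) and $P^HP=I$. Run the tracker with noise variance $1-\beta\gamma$ in place of $1$, where $\beta>0$. The data then follow the assumed model with covariance $R_*+\beta\gamma I$. After rescaling, Theorem 1(c) applies for small $\gamma$ whenever $\beta>\lambda_{\max}(\Theta)$. In the case (8), $\beta=L$ suffices.

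## IV. Massive MIMO Channel Covariance Tracking

### A. Downlink case

Let $K=1$. A singular covariance does not always cause freezing. Take $R_*=\mathrm{diag}(1,0)$, and let $P$ be $(1,0)^T$ or $(\sqrt2,e^{i\phi})^T$ with equal probabilities, with $\phi$ uniform. Then $\tau$ is $1/2$ or $2/3$, and (5) vanishes at $\Theta=\mathrm{diag}(1/2,-1/3)$. Theorem 1(c) therefore applies.

Now suppose that the pilots are *isotropic*: $OP$ has the law of $P$ for every unitary $O$. Let $R_*$ have rank $r$, with $1\le r<N$. In an eigenbasis, we use index 1 for its range and index 2 for its kernel, so that $P$ has row blocks $P_1,P_2$. Let $\hat\Theta\oplus0$ minimize (5) among matrices supported on the range, and put

$$Z=\tau I-P_1^H\hat\Theta P_1,\qquad\ell=\frac1{N-r}\,\mathbb E\,\mathrm{Tr}\big(P_2\Sigma_*^{-1}Z\Sigma_*^{-1}P_2^H\big).\tag{9}$$

**Proposition 1.** *We have $\ell>0$ in the following cases.*

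*(a) The entries of $P$ are i.i.d. $\mathcal{CN}(0,1)$, for any $L$ and any nonzero singular $R_*$.*

*(b) The columns of $P$ are independent uniform unit vectors, as in [1, Sec. V], or form a uniform orthonormal frame; the nonzero eigenvalues of $R_*$ are $N\mu_1,\dots,N\mu_r$; and $N$ is large enough given $L,\mu_1,\dots,\mu_r$.*

**Theorem 2.** *Let $K=1$, let the pilots be isotropic and satisfy (A1) and (A2), and fix $R_*$ of rank $1\le r<N$ with $\ell>0$. For every $\varepsilon>0$, every sufficiently small constant $\gamma>0$ and every $R_0\succ0$, the following holds a.s.*

*(a) For all large $t$, each of the $N-r$ smallest eigenvalues $\lambda$ of $R_t$ satisfies $|\ell\gamma^2t\lambda-1|\le\varepsilon$.*

*(b) The largest principal angle between the range of $R_*$ and the span of the $r$ leading eigenvectors of $R_t$ is $O(t^{-b})$ for every $b<1/2$.*

The proofs are in Appendices B and C. The frozen tracker thus becomes a consistent subspace estimator, which is the counterpart of its slow response to changes.

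### B. Uplink case

Interference can raise the water level. Consider two users who share one pilot symbol. User 2 always transmits, and user 1 is silent with probability $p\in(0,1)$. Hence $P^H$ is $(0\;\,I)$ or $(I\;\,I)$, and (A2) holds.

Let the two covariances be $\mathrm{diag}(\lambda_{k,i})_i$, $k=1,2$, with disjoint supports. Whenever user $k$ transmits, $\tau_k=\sum_i\lambda_{k,i}/(1+\lambda_{k,i})$; we use these values below. The matrix $\Theta$ is diagonal. In a direction $i$ with $\lambda_{1,i}=0$, the equation $\mathcal I\Theta=J$ reads

$$\theta_{1,i}+\theta_{2,i}=\tau_1(1+\lambda_{2,i})-\tau_2\lambda_{2,i},\qquad(1-p)\theta_{1,i}+\theta_{2,i}=\tau_2.$$

Subtracting gives

$$\theta_{1,i}=(\tau_1-\tau_2)(1+\lambda_{2,i})/p.\tag{10}$$

Suppose $\tau_1>\tau_2$, and give user 1 a component of power $x\gamma$ in direction $i$, with $0\le x<\theta_{1,i}$. By continuity of $\Theta$, the corresponding diagonal entry of $R_*-\gamma\Theta$ is $\gamma(x-\theta_{1,i})+o(\gamma)$. The tracker therefore still freezes for small $\gamma$. Although the model is identifiable, pilot contamination reappears as a level proportional to the noise plus the interference.

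## V. Numerical Examples

We evaluate (8) for $N=64$, $\gamma=0.01$, and a covariance with ten eigenvalues far above the noise and 54 equal to zero. The table refers to a null direction.

| $L$ | Level $\gamma\theta_i$ relative to the noise | Eigenvalue $1/(\gamma^2\Lambda_{ii}t)$ |
|---|---|---|
| 2 | $-28$ dB | $2.0\times10^6/t$ |
| 10 | $-18$ dB | $4.5\times10^4/t$ |
| 64 | $-10$ dB | $1.0\times10^3/t$ |

The levels lie below the noise and the decay is slow, so the effect concerns long deployments. These are values of the leading-order formulas, not simulations. Our $\gamma_0$ comes from a compactness argument, and we do not certify that $0.01\le\gamma_0$.

## VI. Conclusion

For i.i.d. identifying pilots and small constant steps, the EM covariance tracker is stable above an explicit matrix water level and freezes below it. Freezing makes the recovery time grow with age. In the downlink with Gaussian pilots, it also yields a consistent estimate of the signal subspace of a singular covariance. We have not treated the critical window of width $o(\gamma)$, or dimensions that grow at a fixed step.

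## Appendix A: Proof of Theorem 1

Take $\gamma\le1/2$. Constants in $O(\cdot)$ depend only on $M$, $\mathcal S$ and the pilot law. Put

$$\delta=R-R_*,\qquad w(R)=\min(1,\|\delta\|),\qquad\zeta=(1+\|P\|^2)(1+\|y\|^2).$$

All moments of $\zeta$ are bounded. Let $\mathcal CD=R_*DR_*$ and $\kappa=\frac12\mathrm{tr}(\mathcal C\mathcal I)$, where $\mathrm{tr}$ is the trace of an operator on $\mathcal S$.

*1) One step.* We have $\Sigma\succeq I$, and $R^{1/2}P\Sigma^{-1/2}$ is a contraction. Hence $G$, $R^{1/2}G$ and $H=R^{1/2}GR^{1/2}$ have norm at most $C\zeta$, uniformly in $R\in\mathcal S_+$, and $H\succeq-I$. The next iterate $R'=R^{1/2}(I+\gamma H)R^{1/2}$ satisfies $R/2\preceq R'\preceq(1+C\gamma\zeta)R$ and

$$R'^{-1}=R^{-1}+\gamma\psi,\qquad\psi=-G+\gamma GR^{1/2}(I+\gamma H)^{-1}R^{1/2}G,\qquad\|\psi\|\le C\zeta^2.\tag{11}$$

In particular, $\psi=-G+\gamma GRG+O(\gamma^2\zeta^3)$.

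From (2), $\mathbb EG=-\Pi\,\mathbb E[A\delta A]$. At $R=R_*$, the vector $z$ is $\mathcal{CN}(0,A_*)$ given $P$. The Gaussian fourth-moment formula then shows that $G$ has covariance operator $\mathcal I$ and that $\mathbb E[GR_*G]=\Pi\,\mathbb E[\tau A_*]$.

Since $\Sigma\preceq(1+\|R\|)(1+\|P\|^2)I$, (A2) shows that $\mathcal I^{-1}$ is uniformly bounded and that

$$d(R):=\mathbb E\,\mathrm{Tr}(A\delta A\delta)\ge\frac{c\|\delta\|^2}{(1+\|R\|)^2}\ge c'w^2.\tag{12}$$

Let $F(R)=\mathrm{Tr}(R_*R^{-1})+\log\det R$. For $R_*\succ0$, this is a Kullback–Leibler divergence up to a constant. Using (11) and expanding $\log\det(I+\gamma H)$, we get

$$F(R')-F(R)=\gamma\langle\delta,G\rangle+\gamma^2\big[\mathrm{Tr}(R_*GRG)-\tfrac12\mathrm{Tr}H^2\big]+O(\gamma^3\zeta^3).$$

The mean of the bracket is uniformly bounded, is Lipschitz on $\|\delta\|\le1$, and equals $\kappa$ at $R_*$. Therefore

$$\mathbb EF(R')-F(R)=-\gamma d+\gamma^2\big(\kappa+O(w+\gamma)\big).\tag{13}$$

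Define $\Psi(R)=\mathbb E\psi$ and $e(R)=\Psi(R)-\mathcal I(\tilde R-R_*)$. For $\|R\|\le M+1$, the identity $A=A_*-A_*\delta A$ gives

$$e(R)=\Pi\,\mathbb E[\gamma\tau A_*-2A_*\delta A_*\delta A_*]+O(\|\delta\|^3+\gamma\|\delta\|+\gamma^2).\tag{14}$$

For larger $R$, $e$ is bounded and $w=1$. By (12), $\|e\|\le C(\gamma+d)$ everywhere.

*2) Averaging over a window.* Let $m=\lceil\gamma^{-2}\rceil$. For a function $f$, write

$$\bar f=\frac1m\sum_{s=0}^{m-1}\mathbb E[f(R_{t+s})\mid R_t].$$

The next lemma bounds the error in $\bar e\approx\gamma J$ by the excess of $\bar d$ over $\gamma\kappa$. By (13), this excess is paid for by a decrease of $F$, so no mixing estimate is needed.

**Lemma 1.** *There is a constant $C_1$ such that, for each $\eta\in(0,1)$ and all sufficiently small $\gamma$, uniformly in $R_t\in\mathcal S_{++}$ and $\|R_*\|\le M$,*

$$\|\bar e/\gamma-J\|\le C_1v_t,\qquad\text{where }v_t:=\bar d/\gamma-\kappa+\eta.$$

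*In particular, $v_t\ge0$.*

*Proof:* Take $C_1$ larger than all the constants $C$ below, none of which depends on $\eta$. Suppose the inequality fails along a sequence with $\gamma\to0$. Since its left side is at most $C(1+\bar d/\gamma)$, the ratio $\bar d/\gamma$ stays bounded. Pass to a subsequence along which $\bar d/\gamma\to d_\infty$ and $R_*$ converges. The quantities $\mathcal I,\mathcal C,J,\kappa$ are continuous in $R_*$, and we keep the same letters for their limits.

Let $\nu_\gamma$ be the law of $X=(R_{t+s}-R_*)/\sqrt\gamma$ given $R_t$, with $s$ uniform on $\{0,\dots,m-1\}$. By (12), $\int\min(\gamma^{-1},\|X\|^2)\,d\nu_\gamma$ is bounded. Along a further subsequence, $\nu_\gamma$ converges weakly to a probability measure $\nu$ with a finite second-moment operator $\Gamma$.

Let $f$ be smooth and compactly supported, and set

$$\mathcal L_\gamma f(X)=\gamma^{-1}\mathbb E\big[f(X+\sqrt\gamma RGR)-f(X)\big],\qquad R=R_*+\sqrt\gamma X\in\mathcal S_+.$$

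Telescoping gives $|\int\mathcal L_\gamma f\,d\nu_\gamma|\le2\|f\|_\infty/(\gamma m)\to0$.

If $\|R\|>2M+2$, then $R'\succeq R/2$ shows that both values of $f$ vanish for small $\gamma$. Otherwise we use Taylor's formula, whose remainder is $O_f(\sqrt\gamma)$. Its first two terms vanish unless $X$ lies in the support of $f$. It follows that $\mathcal L_\gamma f$ converges uniformly to

$$\mathcal Lf=-\langle\nabla f,\mathcal C\mathcal IX\rangle+\tfrac12\mathrm{tr}(\mathcal C\mathcal I\mathcal C\,\nabla^2f).$$

Thus $\int\mathcal Lf\,d\nu=0$. By cutoff and dominated convergence, this extends to quadratic $f$, which gives

$$\mathcal C\mathcal I\Gamma+\Gamma\mathcal I\mathcal C=\mathcal C\mathcal I\mathcal C.$$

For invertible $\mathcal C$ the solution is $\mathcal C/2$, as noted in [2]. In general, put $\mathcal B=\mathcal I^{1/2}\mathcal C\mathcal I^{1/2}\succeq0$ and $\Gamma'=\mathcal I^{1/2}\Gamma\mathcal I^{1/2}\succeq0$. Then $\mathcal B\Gamma'+\Gamma'\mathcal B=\mathcal B^2$. In an eigenbasis of $\mathcal B$, this says that $\Gamma'-\mathcal B/2$ is the compression of $\Gamma'$ to $\ker\mathcal B$. Hence

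$$\Gamma\succeq\mathcal C/2,\qquad\|\Gamma-\mathcal C/2\|\le C\big(\mathrm{tr}(\mathcal I\Gamma)-\kappa\big).$$

Uniformly on bounded sets of $X$, we have $d/\gamma\to\langle X,\mathcal IX\rangle$ and, by (14),

$$e/\gamma\to e_0(X):=\Pi\,\mathbb E[\tau A_*-2A_*XA_*XA_*].$$

Split the integral of $e/\gamma$ with a continuous cutoff of compact support. Bound the outer part by $C(1+d/\gamma)$, let $\gamma\to0$, and then let the cutoff increase to one. This yields $d_\infty\ge\mathrm{tr}(\mathcal I\Gamma)$ and

$$\limsup\Big\|\bar e/\gamma-\int e_0\,d\nu\Big\|\le C\big(d_\infty-\mathrm{tr}(\mathcal I\Gamma)\big).$$

The integral $\int e_0\,d\nu$ is an affine function of $\Gamma$ with bounded coefficients. For an orthonormal basis $(E_j)$ of $\mathcal S$, the matrix $\sum_jE_jBE_j$ is block diagonal with blocks $\mathrm{Tr}(B_{kk})I$. So when $\Gamma=\mathcal C/2$, the mean of $2XA_*X$ over $X$ is $\tau R_*$, and the integral equals $J$.

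Combining these bounds gives $\limsup\|\bar e/\gamma-J\|\le C(d_\infty-\kappa)$, with $d_\infty\ge\kappa$. This contradicts the assumed lower bound $C_1(d_\infty-\kappa+\eta)$. ■

*3) A drift inequality.* Fix $\eta$, and take $\gamma$ small. By (12) and the Cauchy–Schwarz inequality, $\bar w\le C\sqrt\gamma(1+v_t)$. Write $\mathbb E_t$ for expectation given the past at time $t$. Then (13) gives

$$\mathbb E_tF(R_{t+m})-F(R_t)\le\gamma^2m(2\eta-v_t/2).\tag{15}$$

Put $\Omega_t=R_t^{-1}$ and $Y_t=\Omega_t-\gamma^2t\Lambda$. We have $\|\Lambda\|\le C$, because $R_*$ is feasible in (6). Let $\bar R_t$ be the window average of $\tilde R$. By (6), (11) and Lemma 1,

$$\mathbb E_tY_{t+m}-Y_t=\gamma m\,\mathcal I(\bar R_t-R^\circ)+O(\gamma^2mv_t).\tag{16}$$

We now use a monotonicity argument familiar from reflected processes [10]. We have

$$\langle\Omega_t,\tilde R_{t+s}\rangle\le N+(M+1)\|\Omega_{t+s}-\Omega_t\|,$$

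so $\langle\Omega_t,\bar R_t\rangle\le C_\gamma$ by (11). Together with (7) and $\bar R_t\succeq0$, this gives

$$\langle Y_t,\bar R_t-R^\circ\rangle\le C_\gamma-\langle\Omega_t,R^\circ\rangle.$$

Let $|Y|^2=\langle Y,\mathcal I^{-1}Y\rangle$ and $\rho_t=(q^2+|Y_t|^2)^{1/2}$, where $q>0$. With $\Delta=Y_{t+m}-Y_t$, concavity of the square root gives

$$\rho_{t+m}-\rho_t\le\big(\langle Y_t,\mathcal I^{-1}\Delta\rangle+|\Delta|^2/2\big)/\rho_t.$$

Since $\mathbb E_t|\Delta|^2\le C_\gamma$, we obtain

$$\mathbb E_t\rho_{t+m}-\rho_t\le C_\gamma/q-\gamma m\langle\Omega_t,R^\circ\rangle/\rho_t+C_2\gamma^2mv_t,$$

where $C_2$ is independent of $\gamma$ and $\eta$. Choose $q$ so that $C_\gamma/q\le\eta\gamma^2m$, and set $\Phi_t=\rho_t+(2C_2+2)F(R_t)$. Using (15), we get

$$\mathbb E_t\Phi_{t+m}-\Phi_t\le\gamma^2m\Big[C\eta-v_t-\frac{\langle\Omega_t,R^\circ\rangle}{\gamma\rho_t}\Big].\tag{17}$$

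*4) Proof of (a).* The increments of $\Phi$ and $Y$ over a window have bounded conditional second moments, so the martingale strong law applies along the times $jm$. By (11), $\|\Omega_t\|/t$ is a.s. bounded. Thus $F(R_t)\ge-N\log\|\Omega_t\|\ge-o(t)$. Summing (17) gives, a.s.,

$$\limsup_t\frac{\|Y_t\|}{\gamma^2t}\le C\eta,\qquad\limsup_n\frac1n\sum_{j<n}v_{jm}\le C\eta.\tag{18}$$

Times between multiples of $m$ are covered because $\zeta_t^2=o(t)$ a.s.

Summing (16) and using the martingale strong law again, we have

$$Y_{nm}=\gamma\,\mathcal I\sum_{t<nm}(\tilde R_t-R^\circ)+O\Big(\gamma^2m\sum_{j<n}v_{jm}\Big)+o(n).$$

With (18) and $\eta$ small, this proves both claims in (a). Since $\bar w\le C\sqrt\gamma(1+v_t)$, the same strong law also gives, a.s.,

$$\limsup_T\frac1T\sum_{t<T}w(R_t)\le C\sqrt\gamma.\tag{19}$$

*5) Proof of (b).* The matrix $R_*-\gamma\Theta$ is at distance at least $\varepsilon\gamma$ from $\mathcal S_+$. Hence $c\varepsilon\le\|\Lambda\|\le C$. Apply (a) with tolerance $c\varepsilon/2$, and use $\lambda_{\min}(R_t)=1/\lambda_{\max}(\Omega_t)$.

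*6) Proof of (c).* Here $\Lambda=0$ and $R^\circ\succeq\varepsilon\gamma I$. So $\Phi_t$ is a function of $R_t$ alone. It is bounded below, and it is at most $C_\gamma(1+\|\Omega_t\|+\log(1+\|R_t\|))$. Let

$$\mathcal K=\{R\in\mathcal S_{++}:\ |R^{-1}|\le q,\ \|R\|\le2^m(M+1)\}.$$

If $|\Omega_t|>q$, the fraction in (17) is at least $c\varepsilon$. If $\|R_t\|>2^m(M+1)$, then $w=1$ throughout the window, so $v_t\ge c/\gamma-\kappa\ge1$. For small $\eta$, the drift (17) is therefore at most a negative constant outside the compact set $\mathcal K$, and it is bounded on $\mathcal K$.

We apply Foster's criterion in the following form [11, Thms. 11.3.4 and 12.3.4]. Suppose a weak Feller chain on a locally compact separable metric space has a finite nonnegative function whose drift is at most $-1$ outside a compact set and bounded on it. Then the chain has an invariant probability measure, and the expected return time to the set is at most that function plus a constant.

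The chain $(R_{jm})$ is weak Feller because (3) is continuous in $R_t$. Averaging its invariant measure over $m$ consecutive steps gives one for $(R_t)$. ■

## Appendix B: Proof of Proposition 1

*1) Gaussian pilots.* Write $X=P_1$, $Q=X^HR_{*,11}X$, $S=(I+Q)^{-1}$ and $g=\mathrm{Tr}\,S=L-\tau$. On random Hermitian $L\times L$ matrices, use the inner product $[B,B']=\mathbb E\,\mathrm{Tr}(SBSB')$.

Let $\mathcal W$ be the space of matrices $X^HDX$ with $D$ deterministic and Hermitian. Then $Z$ is the component of $\tau I$ orthogonal to $\mathcal W$. Let $Z_0$ be the corresponding component of $I$. Since $P_2$ is independent of $X$, (9) gives $\ell=[I,Z]=[Z_0,Z]$.

Let $\partial_{ab}=\sum_iX_{ib}\,\partial/\partial X_{ia}$, with $\bar X$ held fixed. For a smooth matrix function $U(X)$ that has polynomial growth along with its derivatives, Gaussian integration by parts gives

$$\mathbb E\,\mathrm{Tr}(X^HXU)=\mathbb E\big[r\,\mathrm{Tr}\,U+\mathrm{div}\,U\big],\qquad\mathrm{div}\,U:=\sum_{a,b}(\partial_{ab}U)_{ba}.\tag{20}$$

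Let $E_{ba}$ denote the matrix units. For $W\in\mathcal W$,

$$\partial_{ab}W=WE_{ba},\qquad\partial_{ab}S=-SQE_{ba}S,\qquad\partial_{ab}\tau=(S^2Q)_{ab}.$$

Moreover, $\sum_{a,b}(BE_{ba}B')_{ba}=\mathrm{Tr}B\,\mathrm{Tr}B'$ and $SQ=I-S$. The product rule now gives

$$\mathrm{div}(SWS)=(L-2\tau)\mathrm{Tr}(SWS),$$

$$\mathrm{div}(\tau S^2)=(L-2\tau)\mathrm{Tr}(\tau S^2)-\tau g^2+\mathrm{Tr}(QS^4).$$

Set $V=(r+L-2\tau)I-X^HX$. By (20), the first identity says that $V$ is orthogonal to $\mathcal W$. Since $X^HX\in\mathcal W$, it follows that $V=(r+L)Z_0-2Z$. The second identity then gives

$$(r+L)\ell-2[Z,Z]=[V,\tau I]=\mathbb E\big[\tau g^2-\mathrm{Tr}(QS^4)\big].$$

The right side is positive, because $\tau g^2\ge\mathrm{Tr}(QS^3)>\mathrm{Tr}(QS^4)$ whenever $Q\ne0$. Hence $\ell>0$.

*2) Unit-norm pilots.* As $N\to\infty$, the matrix $X_N=\sqrt NP_1$ converges in law to a standard Gaussian matrix, and each of its moments is bounded in $N$. Also, $P_2^HP_2$ is bounded and tends to $I_L$ in probability, and $Q=X_N^H\mathrm{diag}(\mu_i)X_N$.

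The normal equations for the projection of $\tau I$ on $\{X_N^HDX_N\}$ therefore converge to the Gaussian ones, which are nonsingular. By (9) and uniform integrability, $(N-r)\ell$ converges to the positive Gaussian value. ■

## Appendix C: Proof of Theorem 2

Constants may now depend on $R_*$.

*1) Eigenvalues.* We have

$$J-\mathcal I(\hat\Theta\oplus0)=\mathbb E[P\Sigma_*^{-1}Z\Sigma_*^{-1}P^H].$$

The $11$ block vanishes by the normal equations. Invariance under $P_2\mapsto OP_2$ shows that the whole matrix is $0\oplus\ell I$. For small $\gamma$, conditions (7) hold with $R^\circ=R_*-\gamma(\hat\Theta\oplus0)$ and $\Lambda=0\oplus\ell I$.

Fix a small $\eta>0$. By Theorem 1(a), for small $\gamma$, a.s. for all large $t$,

$$\big\|\Omega_t/(\gamma^2t)-(0\oplus\ell I)\big\|\le\eta.\tag{21}$$

Weyl's inequalities give (a).

*2) The off-diagonal drift.* Put $Q=P^HRP$ and $W=(I+(1-\gamma)Q)^{-1}$. Applying the Woodbury identity to $R-\gamma RAR$, and then to the rank-one term of (3), gives

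$$\psi=P\Big[W-\frac{Wyy^HW}{1+y^H(W-\Sigma^{-1})y}\Big]P^H.\tag{22}$$

The denominator is at least one. The derivatives of the bracket in $Q\succeq0$ and in $y$ are bounded by polynomials in $\|y\|$, uniformly in $Q$ and $\gamma$. Hence $\Psi$ is Lipschitz on $\mathcal S_+$.

For unitary $O$, the substitution $P\mapsto OP$ in the expectation defining $\Psi(ORO^H)$ changes only $y$ and the outer factors, compared with $\Psi(R)$. Therefore

$$\|\Psi(ORO^H)-\Psi(R)\|\le C\|O-I\|\quad\text{for all }R\succeq0.\tag{23}$$

For $R\succ0$, let $\Omega=R^{-1}$ and $\vartheta=-\Omega_{22}^{-1}\Omega_{21}$, and suppose that $\|\vartheta\|\le1$. Block inversion gives

$$R=\hat R+(0\oplus\Omega_{22}^{-1}),\qquad\hat R=\begin{pmatrix}I\\\vartheta\end{pmatrix}R_{11}\begin{pmatrix}I\\\vartheta\end{pmatrix}^H.$$

If $\vartheta=0$, the symmetry $P_2\mapsto-P_2$ gives $\Psi(\hat R)_{21}=0$. In general, the range of $\hat R$ is the image of the range of $R_*$ under a unitary $O$ with $\|O-I\|\le C\|\vartheta\|$. So (23) gives $\|\Psi(\hat R)_{21}\|\le C\|\vartheta\|$ for every $R_{11}$.

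On $\|R_{11}-R_{*,11}\|\le1$, (22) shows that $\Psi(\hat R)_{21}$ has bounded second derivatives in $(R_{11},\vartheta,\gamma)$. Its derivative in $\vartheta$ at $(R_{*,11},0,0)$ is

$$\vartheta\mapsto\mathbb E\big[A_{*,22}\vartheta R_{*,11}A_{*,11}+A_{*,21}R_{*,11}\vartheta^HA_{*,21}\big]=\vartheta\,\Xi,$$

where averaging over $P_2\mapsto OP_2$ gives

$$\Xi=R_{*,11}\,\mathbb E[\mathrm{Tr}(A_{*,22})A_{*,11}]/(N-r).$$

This matrix is diagonal, by sign changes of the rows of $P_1$. It is positive definite because $\mathcal I$ is.

Use Taylor's formula in this region, the bound $C\|\vartheta\|$ outside it, and the Lipschitz property of $\Psi$. We obtain

$$\|\Psi(R)_{21}-\vartheta\Xi\|\le C\|\vartheta\|\big(\|\vartheta\|+\gamma+w(R)\big)+C\|\Omega_{22}^{-1}\|.\tag{24}$$

*3) The subspace.* Let $B_t=(\Omega_t)_{21}$, and fix $a\in(1/2,1)$. By (11),

$$B_{t+1}=B_t+\gamma\Psi(R_t)_{21}+\xi_{t+1}-\xi_t,$$

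where $\xi_t$ is a martingale whose increments have bounded second moments. Thus $\|\xi_t\|=o(t^a)$ a.s.

By (21), for large $t$ we have $\|\vartheta_t\|\le C\eta$ and $\vartheta_t=-(I+O(\eta))B_t/(\ell\gamma^2t)$. Put $\beta_t=\|B_t-\xi_t\|$. For large $t$, (24) gives

$$\beta_{t+1}\le\Big(1-\frac{\alpha_t}t\Big)\beta_t+C_\gamma t^{a-1},\qquad\alpha_t=\frac{c-C(\eta+\gamma+w(R_t))}\gamma.$$

If $\eta$ and $\gamma$ are small, independently of $a$, then (19) implies $\sum_{T\le t<2T}\alpha_t/t\ge0$ for all large $T$. The $\alpha_t$ are also bounded. Splitting into dyadic intervals shows that the products of $1-\alpha_t/t$ over all sufficiently late intervals are uniformly bounded. Iterating the inequality gives $\beta_t=O(t^a)$, and so $\|B_t\|=O(t^a)$.

Finally, let $u=(u_1,u_2)$ be a unit eigenvector of $\Omega_t$ for one of its $r$ smallest eigenvalues $\omega$. By (21), $\omega\le\eta\gamma^2t$ and $(\Omega_t)_{22}\succeq(\ell-\eta)\gamma^2tI$. The equation $((\Omega_t)_{22}-\omega I)u_2=-B_tu_1$ gives $\|u_2\|=O(t^{a-1})$. These vectors are the $r$ leading eigenvectors of $R_t$, which proves (b). ■
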